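# Causal Transformers Provably Climb Trees One Level per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer transformer can find the path from the root of a tree to a goal at depth $m$ by first writing it backward, at a cost of about $m$ chain-of-thought steps. Pointer doubling suggests that $L$ layers should shorten this detour by a factor of about $2^L$. We prove that, under causal masking, the worst-case factor is only $L$. On random perfect trees of large arity, with edges listed from the leaves up, an $L$-layer transformer can name the first move of the forward path in $T$ steps if and only if $LT\ge m-1$. If the same edges are listed from the root down, $(2^L-1)T\ge m-1$ suffices.

The lower bound allows any width, arbitrary feed-forward maps, and discrete or continuous thoughts. It assumes that the answer tolerates small errors in the attention outputs, which we show is automatic for softmax transformers with bounded weights and sampled tokens. Up to a factor $1-\varepsilon$, the same law holds for paths whose length is polynomial in the size of the tree. On perfect binary trees listed bottom-up, a model with $m$ heads and no chain of thought needs $\Theta(\sqrt{m/\log m})$ layers, whereas $\lceil\log_2m\rceil$ suffice in the reverse order.

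**Keywords:** chain of thought, depth lower bounds, multi-step reasoning, causal attention, pointer chasing

## 1 Introduction

A transformer can spend sequential computation on layers or on chain-of-thought (CoT) steps. For multi-hop reasoning, known constructions make layers look far more valuable. All prompt positions can extend their pointers in parallel, so each layer doubles the distance covered (Sanford et al., 2024; Ma and Sojoudi, 2026; Xie et al., 2026).

Trained models have been found to use a slower method. The networks studied by Brinkmann et al. (2024) find paths in trees by moving from the goal toward the root, level by level across their layers. Yang et al. (2025) proved that gradient descent teaches a one-layer transformer the same procedure as a CoT: it writes the backward path and then reverses it. They proposed that a longer trace can take the place of depth. Two questions remain.

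- *Is the backward pass necessary?* A deep model might use its preprocessing of the prompt to skip most of the path.
- *How many CoT steps is a layer worth?* Backward chaining gives a linear exchange rate, and pointer doubling gives an exponential one.

### 1.1 Symbolic multi-step reasoning: the first move from the root

Both questions concern the work that must be done before the forward path can begin. We therefore ask only for the child of the root that lies above the goal.

The order of the edges turns out to be decisive. In pointer doubling, each edge reads the edge above it. If the edges are listed from the leaves up, the causal mask forbids this. An edge can still read the edges below it, but in a tree of large arity there are too many to remember.

This intuition is not yet a proof. Before the goal is revealed, the prompt undergoes $L$ layers of preprocessing, and every state can depend on every earlier edge. The standard lower bounds for pointer chasing need the pointers to be held independently, which is no longer the case. Our main step is to restore that independence.

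### 1.2 Our contributions

- *An exact law.* On perfect trees of large arity listed bottom-up, $\lceil(m-1)/L\rceil$ steps are necessary and sufficient (Theorems 1 and 3). With one step fewer, accuracy is close to zero. The backward pass of Yang et al. uses $m$ sequential layer evaluations, and no robust model of any depth saves more than one.
- *An exponential effect of order.* Without CoT, these trees need $m-1$ layers. Reversing the list of edges reduces this to at most $\lceil\log_2m\rceil$.
- *Long paths.* For every fixed $L$, the worst-case number of steps is $(1\pm\varepsilon)m/L$, even when $m$ is polynomial in the prompt length (Theorem 4).
- *Binary trees.* On the trees used for training by Yang et al., sorted by depth, one step climbs about $L^2$ levels, up to a logarithmic factor (Theorems 2 and 5).

The lower bounds use no complexity conjecture. They apply to models that tolerate small attention errors, to unique hard attention, and to softmax models with bounded weights (Theorem 6). They do not cover models that rely on exact arithmetic with unbounded amplification.

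### 1.3 Related work

**Lower bounds for composition.** The closest work is by Chen, Peng and Wu (2024). They prove that small $L$-layer decoders cannot compose $L$ functions, for $L$ up to roughly $\log\log n$, and deduce an exponential separation from encoders. In their task, the query supplies a fresh argument to each function, which prevents the prompt from composing the functions in advance. Path-finding has no such arguments. Their theorem restricts width and needs no robustness, so their model and ours are incomparable. We take from them the use of prompt blocks of decreasing size, which also underlies the chronogram method of Fredman and Saks (1989).

**Lower bounds for CoT.** Peng et al. (2024) and Barceló et al. (2025) treat iterated composition with one layer. Xie et al. (2026) show that $k$ hops need $k$ loops when keys and values are frozen at the input embeddings. They also show that, with bidirectional attention, each round of preprocessing halves this number. On our instances, causal preprocessing saves nothing. Amiri et al. (2025) and Tomlinson et al. (2026) prove linear CoT lower bounds for hard-attention and constant-bandwidth models. Those bounds do not determine the dependence on depth.

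**Sensitivity and order.** Sensitivity limits for attention were developed by Hahn (2020), Hao et al. (2022), and Hahn and Rofin (2024). Our influence estimate combines Maurey's sampling argument (Pisier, 1981), Håstad's (1986) switching lemma with Razborov's (1995) proof, and the restriction method for average sensitivity (Boppana, 1997). Our round elimination follows Nisan and Wigderson (1993). The new ingredients are the decoupling argument that joins these tools and the hard distributions. X. Chen et al. (2024) document the effect of premise order empirically.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\log$ for the base-two logarithm, $\|\cdot\|$ for the Euclidean norm, and TV for total variation distance. The constants $c,C,C_0>0$ are absolute unless stated otherwise.

## 2 Formulation

**Tree.** A tree has $n$ nodes named by $[n]$, a root $r$, a parent map $p$, and a goal leaf $g$ at depth $m\ge2$.

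**Path finding.** The forward path is $r,p^{m-1}(g),\dots,p(g),g$. The target is its first move, $y=p^{m-1}(g)$.

**Input.** The prompt has $n$ tokens: the edges $(p(v),v)$ in some order, followed by the query $(r,g)$. The order is *bottom-up* if the depth of $v$ is nonincreasing, and *top-down* if it is nondecreasing.

**Transformer architecture and multi-step reasoning.** The model has $L$ layers, $H$ heads per layer, and arbitrary width. The state $h_i^0$ is an embedding of token $i$. For $\ell\in[L]$ and $a\in[H]$,

$$
o_{i,a}^{\ell}=\sum_{j\le i}\operatorname{softmax}_j\!\big(\phi_{\ell,a}(h_i^{\ell-1},h_j^{\ell-1})\big)\,\psi_{\ell,a}(h_j^{\ell-1}),
\qquad
h_i^\ell=F_\ell(h_i^{\ell-1},o_{i,1}^\ell,\dots,o_{i,H}^\ell).
$$

Values are normalized so that $\|\psi_{\ell,a}\|\le1$.

Step $t\in[T]$ computes position $n+t-1$. For $t<T$, the next input is $h_{n+t}^0=G_t(h_{n+t-1}^L)$, which may be a token embedding or a continuous vector. The answer is $G_T(h_{n+T-1}^L)$. Thus $T=1$ means no CoT.

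All these maps are arbitrary. They may depend on $n$, on positions, and on a random seed independent of the instance.

**Robust accuracy.** Let $\delta\in(0,1]$. In a *$\delta$-execution*, each head output is replaced, when it is computed, by any vector within distance $\delta$. For a given seed, the model *$\delta$-solves* an instance if every $\delta$-execution answers $y$. The probability of this event, over the instance and the seed, is $\mathrm{acc}_\delta$.

## 3 Construction of Transformers

### 3.1 Construction for arbitrary trees

The first construction is standard pointer doubling. It reduces to backward chaining when the mask hides the edges it needs.

**Theorem 1 (Construction for arbitrary trees).** For all $n$ and $L$, there is a one-head, $L$-layer transformer of width $O(\log n)$ that $\frac14$-solves, in $T$ steps,

1. every instance with $LT\ge m-1$, in any edge order;
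2. every top-down instance with $(2^L-1)T\ge m-1$.

### 3.2 Construction for binary trees

When the arity is small, a wide model can store several levels of descendants at each edge.

**Theorem 2 (Construction for binary trees).** Let $H\ge2$ be a power of two and let $L\ge2\log H$. There is an $H$-head, $L$-layer transformer of width $O(n\log n)$ that $\frac14$-solves every bottom-up instance on a binary tree whenever $TL^2\log H\ge8m$.

Both proofs are in Appendix A.

## 4 Lower Bounds on Depth and Chain of Thought

**Input distribution.** Let $\mathcal D(b,m)$ be the following distribution. Take the perfect $b$-ary tree of depth $m$. Choose the naming of its nodes, the goal leaf, and a bottom-up order uniformly and independently. For $b=2$, this is the training distribution of Yang et al. (2025) on $n$ names, except that the edges are sorted by depth.

The bounds are expressed through

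$$
s=\big(C_0H\delta^{-2}\log^2n\big)^L. \tag{1}
$$

This quantity bounds the total influence of the input on one position of the sampled model in Appendix B. It does not depend on the width.

### 4.1 The exact exchange rate

**Theorem 3 (One level per layer).** Let $q\ge2$ be an integer. If $LT\le m-2$, then every transformer satisfies

$$
\mathrm{acc}_\delta\le 2m^2\sqrt{s/q}\qquad\text{on }\mathcal D(q^3,m).
$$

For $q\gg m^4s$, the best accuracy therefore jumps from nearly zero at $LT=m-2$ to one at $LT=m-1$.

For example, let $T=1$ and $H,1/\delta\le\mathrm{poly}(m)$. An arity of $2^{O(m\log m)}$ then forces $m-1$ layers. By Theorem 1, $\lceil\log m\rceil$ layers suffice for the reversed list of edges.

### 4.2 Long paths

Perfect trees have logarithmic depth. The next theorem shows that the linear rate also governs long traces.

**Theorem 4 (Long paths).** Let $\varepsilon\in(0,1)$, $m\ge8L/\varepsilon^2$, and $n\ge(13ms/\varepsilon)^{45L/\varepsilon}$. There is a distribution on prompts describing $n$-node trees with goal depth $m$ on which every transformer with $T<(1-\varepsilon)m/L$ has $\mathrm{acc}_\delta\le\varepsilon$.

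For fixed $L$ and $\varepsilon$ and large $n$, the size condition holds whenever $m,H,1/\delta\le n^{\varepsilon/(200L^2)}$. In this range, Theorem 1 is optimal up to the factor $1-\varepsilon$ and rounding.

### 4.3 Perfect binary trees

**Theorem 5 (Binary trees).** If $\mathrm{acc}_\delta\ge3/4$ on $\mathcal D(2,m)$, then

$$
TL^2\log(Hm/\delta)\ge cm.
$$

Take $T=1$, $H=m$ and $\delta=1/4$. Theorems 2 and 5 then give an optimal depth of $\Theta(\sqrt{m/\log m})$. The exponential effect of order thus persists at arity two.

### 4.4 Transformers with bounded weights

For $\Lambda\ge1$, call a transformer *$\Lambda$-bounded* if the following hold.

- Its scores are $h_i^\top Wh_j$ and its unnormalized values are $Vh_j$, where $W$ and $V$ have operator norm at most $\Lambda$.
- Each $F_\ell$ is $\Lambda$-Lipschitz in the state and the unnormalized head outputs. All embeddings and all outputs of $F_\ell$ have norm at most $\Lambda$.
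- Each token is sampled from the softmax of logits $\langle e_z,h^L\rangle$ with $\|e_z\|\le\Lambda$. The answer is a function of the last token.

No margin is assumed, and the arithmetic may be exact.

**Theorem 6 (Bounded weights).** The ordinary accuracy of a $\Lambda$-bounded transformer is at most $\mathrm{acc}_\delta+4T\Lambda(6H\Lambda^5)^L\delta$. Consequently, for $\varepsilon\in(0,1)$:

1. If $LT\le m-2$ and $q\ge(H\Lambda m\log n/\varepsilon)^{CL^2}$, its accuracy on $\mathcal D(q^3,m)$ is at most $2\varepsilon$.
2. For fixed $L$ and $\varepsilon$, there is $\kappa>0$ such that the following holds for large $n$. If $m\ge8L/\varepsilon^2$, $m,H,\Lambda\le n^\kappa$, and $T<(1-\varepsilon)m/L$, its accuracy on a distribution from Theorem 4 is at most $2\varepsilon$.
3. Accuracy at least $4/5$ on $\mathcal D(2,m)$ requires $TL^3\log(H\Lambda m)\ge cm$.

The first two bounds are tight within this class, since $\lceil(m-1)/L\rceil$ steps suffice with $\Lambda=O(\log n)$ (Appendix A).

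**Other architectures.** Theorems 3–5 hold for unique hard attention with ordinary accuracy, taking $\delta=1$ in (1). They also hold with $H$ replaced by $HP$ if each step processes up to $P$ new positions whose inputs depend only on earlier steps. This covers pause tokens and parallel decoding. Appendix B.1 explains both extensions.

## 5 Conclusion

For robust causal transformers finding paths in trees, the worst-case resource is the product of depth and CoT length. Backward chaining uses this resource optimally, whether it runs across layers or across generated tokens. The exponential benefit of depth depends on the order in which the facts are presented.

We have not proved the same law for narrow transformers that use exact arithmetic and unbounded amplification. One position of such a model can hold a hash of an entire earlier level, so Lemma 2 below fails. The resulting communication problem resembles the multiphase game of Pătraşcu (2010). Our lower bounds also rely on specific edge orders, and we make no claim for uniformly shuffled edges.

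## A Construction Analysis

Both constructions use finitely many states, each of which includes its position. Encode the states by unit vectors at mutual distance at least $1$. This is possible in dimension logarithmic in their number.

A head can *fetch* the first or last visible position whose state satisfies a given condition, or its own position if there is none. To do so, choose an integer score that this position uniquely maximizes, and multiply it by $\ln(20n)$. The other positions receive total weight at most $1/20$. Even after a perturbation of size $1/4$, the output is within $1/10+1/4<1/2$ of the desired codeword. The map $F_\ell$ then recovers the fetched state by rounding.

### A.1 Proof of Theorem 1

Each edge position keeps its own edge $(p(v),v)$ and a *stored edge* $(p',v')$, initially the same. In every layer it fetches the edge position whose own child is $p'$, if one is visible, and copies that position's stored edge.

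The stored edge always lies on the path from $v$ to the root. In top-down order, induction shows that after layer $\ell$ its child is $p^{2^\ell-1}(v)$, or the depth-one ancestor of $v$ if that is reached first.

The query position and the generated positions carry $r$ and a current node $u$, initially $g$. In every layer they fetch the edge with child $u$ and read its stored edge $(p',v')$. They set $u\leftarrow p'$ if $p'\ne r$, and $u\leftarrow v'$ otherwise.

Until it reaches $y$, the node $u$ rises by at least one level in every layer. In top-down order it rises by $2^{\ell-1}$ levels in layer $\ell$. Summing over layers and steps proves both claims. ∎

**Bounded weights.** For the first claim, edge states need not change. Use four one-hot blocks for $p(v)$, $v$, $r$ and $u$, with score $\ln(20n)\mathbf 1\{u=v\}$ and the one-hot vector of $p(v)$ as value. The required update is bounded and constant on each of finitely many sets at mutual distance at least $1$. By Kirszbraun's theorem, followed by projection onto a ball, it has a bounded $O(1)$-Lipschitz extension. Logits of size $O(\log n)$ make all sampled tokens $(r,u)$ correct with probability at least $1-1/n$.

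### A.2 Proof of Theorem 2

Write $H=2^a$. The edge with child $v$ stores the descendants of $v$ within some radius, including $v$, together with their distances from $v$.

In each of the first $a$ layers, it fetches the edges of its children. In each later layer, it fetches the edges of its at most $H$ descendants at distance exactly $a$. All these edges precede it. After layer $\ell$, the radius is $\rho_\ell=\ell$ for $\ell\le a$, and $\rho_\ell=a(\ell-a+1)$ for $\ell\ge a$.

In layer $\ell$, a position carrying $u$ fetches the last edge $(p(v),v)$ whose stored set contains $u$. It moves to $p(v)$, or to $v$ if $p(v)=r$. Unless it reaches $y$, this climbs $1+\rho_{\ell-1}$ levels. One step therefore climbs at least $a(L-a)^2/2\ge aL^2/8$ levels. ∎

## B Lower-Bound Analysis

### B.1 Proof outline and key lemmas

We first replace attention by sampling. We then show that the relevant part of one block rarely affects the states of later blocks. This turns the transformer into a protocol among independent players, to which round elimination applies. The five lemmas stated here are proved in B.5–B.9.

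We may assume $L,T,H\le n$, since this holds whenever the bounds are nontrivial. Put

$$
K_0=\lceil8\delta^{-2}\ln(2n^4)\rceil,\qquad K=HK_0,\qquad D=\lceil3\log n\rceil.
$$

Choose $C_0$ in (1) so that $s\ge(20(K+1)D)^L$.

**Sampling.** In the *sampled execution*, each head outputs the average of the values at $K_0$ positions. Each position is selected by adding fresh independent standard Gumbel variables to the scores and taking the maximum, with ties broken by position.

**Lemma 1 (Sampling).** For every instance and seed, the sampled execution is a $\delta$-execution with probability at least $1-1/n$.

Hence $\mathrm{acc}_\delta$ exceeds the accuracy of the sampled execution by at most $1/n$. We bound the latter for every fixed seed and every fixed value of the Gumbel variables.

**Views.** The layer-zero *view* of a prompt position is $U_i^0=(i,\text{token }i)$. If position $i$ selects $j_1,\dots,j_K$ in layer $\ell$, define

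$$
U_i^\ell=(U_i^{\ell-1},U_{j_1}^{\ell-1},\dots,U_{j_K}^{\ell-1}).
$$

The view $U_i^\ell$ determines $h_i^\ell$ and can be written with $(K+1)^\ell D$ bits. The state $h_i^{\ell-1}$ determines $K$ *rankings* of all possible layer-$(\ell-1)$ views, by perturbed score. Each selection takes the highest-ranked view among the visible positions.

Write $U_i=U_i^{L-1}$. It contains everything that later positions can read from position $i$.

For a function $U$ of independent variables $(x_c)$, let $\mathrm{Inf}_c(U)$ be the probability that resampling $x_c$ changes $U$.

**Lemma 2 (Total influence).** Suppose there are at most $n$ independent variables with finite ranges, and each token up to position $i$ depends on at most one of them. Then $\sum_c\mathrm{Inf}_c(U_i)\le s$.

**Decoupling.** Suppose the prompt begins with blocks $B_1,\dots,B_J$. Partition the variables into $\mathcal C_1,\dots,\mathcal C_J$, and suppose each token of $B_j$ is constant or depends on one variable in $\mathcal C_j$.

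Choose random *live sets* $A_j\subseteq\mathcal C_j$, jointly independent of $x$, such that $\Pr[c\in A_j]\le\lambda_j$ for every $c$. Obtain $\tilde x$ from $x$ by resampling all live variables. Let $x^{[j]}$ agree with $x$ on $A_j$ and with $\tilde x$ elsewhere. Finally, put $N_j=\sum_{j'>j}|B_{j'}|$.

**Lemma 3 (Decoupling).** With probability at least $1-s\sum_j\lambda_jN_j$, we have $U_i(x)=U_i(x^{[j]})$ for all $j$ and all $i\in B_j$.

**The protocol.** Make the live sets and $\tilde x$ public, and give player $j$ the private input $X_j=x_{A_j}$. Conditional on the public information, these inputs are independent and have their original distributions. Player $j$ can compute $U_i(x^{[j]})$ for every $i\in B_j$.

Call the positions after $B_J$ *outer*. Suppose the layer-$(\ell-1)$ states of the outer positions up to $i$ are public. In one round, every player announces the best layer-$(\ell-1)$ view in its block under each of the $K$ rankings of position $i$. This takes at most $s$ bits per player. Everyone can then compute $h_i^\ell$. Several outer positions can be handled in the same round.

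On the event of Lemma 3, this protocol reproduces the sampled execution. Once the outer edge positions have been processed, the $T$ steps take $LT$ rounds.

**Round elimination.** Fix the public information. A *record* is a sequence of messages with predetermined speakers and lengths, each message depending on its speaker's input and on earlier messages. Every value of a record defines a product set of inputs, so the inputs remain independent given the record.

For a random variable $V$ with values in a finite set $\Omega$, write

$$
\Delta(V\mid Z)=\mathbb E_Z\,\mathrm{TV}\big(\mathrm{Law}(V\mid Z),\mathrm{Unif}(\Omega)\big).
$$

**Lemma 4 (One round).** Let $Z$ be a record, and let $Z'=(Z,M_1,\dots,M_J)$, where each $M_j$ is a function of $(X_j,Z)$. Suppose $V\in\Omega$ is part of $M_i$. For some $j\ne i$, let $(Y_v)_{v\in\Omega}$ be functions of $(X_j,Z)$ with a common finite range. Then

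$$
\Delta(Y_V\mid Z')\le\Delta(V\mid Z)+\frac1{|\Omega|}\sum_{v\in\Omega}\Delta(Y_v\mid Z').
$$

**Lemma 5 (Short records).** Let $f:[a]\to\Omega$ be a random table with $\Delta(f\mid Z)\le\eta$, and let $W$ take at most $2^\Gamma$ values. For $1\le w\le a$, with $f$ applied coordinatewise,

$$
\frac1{a^w}\sum_{u\in[a]^w}\Delta(f(u)\mid Z,W)\le2\eta+\frac{w(w-1)}a+\sqrt{\frac{w\Gamma}a}.
$$

**The extensions in Section 4.4.** A unique-hard-attention model already has the form of a sampled execution, so Lemma 1 is not needed for it. Processing $P$ positions per step multiplies the number of head evaluations and the message lengths by at most $P$. It does not change the number of rounds.

### B.2 Proof of Theorem 3

Let $b=q^3$ and $k=m-1$. The hypothesis gives $m\ge3$, and we may assume $s\le q$.

**Step 1: generating the distribution.** For $j\in[m]$, the nodes at depth $j$ are the triples

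$$
(\alpha,\beta,\sigma)\in\mathbb Z_q\times\mathbb Z_q\times\mathbb Z_q^{3j-2}.
$$

We call $\sigma$ the *address*. For every address at depth at least two, draw an independent uniform table $x_\sigma:\mathbb Z_q\to\mathbb Z_q$. Define

$$
p(\alpha,\beta,\sigma)=(\beta+x_\sigma(\alpha),\ \alpha,\ \sigma^-),
$$

where $\sigma^-$ omits the last three digits of $\sigma$. For fixed $\sigma$, the map on $(\alpha,\beta)$ is a bijection, namely a Feistel round. Every internal node therefore has exactly $b$ children.

Independently choose a uniform goal, a uniform naming, and a uniform order of the nodes within each depth. For every $x$, the resulting prompt has law $\mathcal D(b,m)$. Fix the naming and the order. Each edge token now has a fixed position and depends on at most one table.

Write the goal as $(v_0,v_{-1},\sigma_1)$ and make it public. For $i\in[k]$, let $f_i=x_{\sigma_i}$ and $\sigma_{i+1}=\sigma_i^-$. The $i$-th ancestor of the goal is $(v_i,v_{i-1},\sigma_{i+1})$, where

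$$
v_i=v_{i-2}+f_i(v_{i-1}). \tag{2}
$$

A correct answer determines $v_k$.

**Step 2: decoupling the levels.** Let $B_i$ consist of the edges whose child has depth $m-i+1$, for $i\in[m]$. Treat each table as one variable. For $i\le k$, the only live variable of $B_i$ is $f_i$. The block $B_m$ has none.

The address $\sigma_i$ is independent of $x$ and uniform among $qb^{m-i}$ possibilities. Also, $N_i\le2b^{m-i}$. By Lemma 3, the protocol agrees with the sampled execution except with probability $2ms/q$.

**Step 3: eliminating rounds.** Add empty rounds until there are exactly $k-1\ge LT$ rounds. In round $i$, let player $i$ also announce $v_i$, which it can compute by (2). Let $Z_i$ be the record after round $i$. The whole record has at most $(m-2)(m+1)s\le m^2s$ bits.

Initially $\Delta(v_1\mid Z_0)=0$. Apply Lemma 4 with $V=v_i$ and $Y_v=v_{i-1}+f_{i+1}(v)$. The shift $v_{i-1}$ is already public. Lemma 5, with $w=1$ and $\eta=0$, gives

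$$
\Delta(v_{i+1}\mid Z_i)\le\Delta(v_i\mid Z_{i-1})+m\sqrt{s/q}.
$$

Thus the protocol identifies $v_k$ with probability at most $1/q+m^2\sqrt{s/q}$. Adding the two simulation errors gives

$$
\mathrm{acc}_\delta\le\frac1n+\frac{2ms}q+\frac1q+m^2\sqrt{s/q}\le2m^2\sqrt{s/q}.\qquad\blacksquare
$$

### B.3 Proof of Theorem 4

We connect many copies of a shrinking tree through narrow *gates*. The gate edges come last in the prompt, so they can inspect the next copy in advance. We show that this lets them skip only about $L$ levels of each copy.

**Step 1: generating the distribution.** Set

$$
J=\lceil2L/\varepsilon\rceil,\quad \tau=\Big\lfloor\frac{m-1}{J+1}\Big\rfloor,\quad z=\lceil12ms/\varepsilon\rceil,\quad w=z^4,\quad q=z^{14},\quad R=z^{15}.
$$

The hypotheses give $L<J$, $J+1\le\varepsilon m/2$, and $\tau\ge1$. Besides the root, use the following nodes:

- gates $(\nu,\alpha)$, for $\nu\in[\tau+1]$ and $\alpha\in[w]$;
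- inner nodes $(\nu,j,\alpha,\sigma)$, for $\nu\in[\tau]$, $j\in[J]$, $\alpha\in[q]$ and $\sigma\in[R]^{J-j}$.

Draw a uniform address $\sigma^*\in[R]^{J-1}$ and independent uniform tables $x_{\nu,\sigma}$ on $[q]$. Their range is $[q]$ if $\sigma$ is nonempty, and $[w]$ otherwise. With $\sigma^-$ now omitting one digit, set

$$
\begin{aligned}
p(\nu,\alpha)&=(\nu,1,\alpha,\sigma^*) &&(\nu\le\tau),\\
p(\nu,j,\alpha,\sigma)&=(\nu,j+1,x_{\nu,\sigma}(\alpha),\sigma^-) &&(j<J),\\
p(\nu,J,\alpha,\varnothing)&=(\nu+1,x_{\nu,\varnothing}(\alpha)),\\
p(\tau+1,\alpha)&=r.
\end{aligned}
$$

The gate $(1,1)$ has depth $\tau(J+1)+1$. Attach below it a path of length at most $J$, possibly zero, that ends in a goal of depth $m$. This uses at most $z^{15J}\le n$ nodes. Attach any remaining nodes to the root, and fix a naming.

Block $B_j$ contains the edges whose child is an inner node with second coordinate $j$. Put the constant padding edges in $B_1$. The prompt lists $B_1,\dots,B_J$, then the edges whose child is a gate, and then the query.

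**Step 2: decoupling the blocks.** Let $f_{\nu,j}$ be the table of copy $\nu$ whose address is the prefix of $\sigma^*$ of length $J-j$. The live variables of $B_j$ are $(f_{\nu,j})_{\nu\in[\tau]}$. The tokens in the blocks do not depend on $\sigma^*$.

We have $\lambda_j=R^{-(J-j)}$, $N_j\le2\tau qR^{J-j-1}$ for $j<J$, and $N_J=0$. The error in Lemma 3 is therefore at most $2mqs/R$. Make $\sigma^*$ public. The gate edges are now outer positions with public tokens.

**Step 3: processing the gates.** Run $L-1$ rounds to compute layers $1,\dots,L-1$ of all gate positions.

Define $u_{\nu,0}=(1,\dots,w)$ and $u_{\nu,j}=f_{\nu,j}(u_{\nu,j-1})\in[q]^w$ for $j\le L$. In round $j\le L-1$, player $j$ also announces $u_{\nu,j}$ for every $\nu$. The resulting record $Z^*$ has at most $L(J+1)(\tau+1)ws\le2m^2ws$ bits.

Initially each $u_{\nu,1}$ is uniform. Apply Lemmas 4 and 5 to these $w$-tuples. Each round increases the distance from uniformity by at most

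$$
w^2/q+\sqrt{2m^2w^2s/q}\le3mw\sqrt{s/q}.
$$

Consequently, for every $\nu$,

$$
\Delta(u_{\nu,L}\mid Z^*)\le\eta:=3m^2w\sqrt{s/q}. \tag{3}
$$

**Step 4: processing the generated positions.** Regard $u_{\nu,L}$ as a table $[w]\to[q]$. Player $L$ can compute it from its input and $Z^*$. The path passes through the tables

$$
u_{\nu,L},\ f_{\nu,L+1},\dots,f_{\nu,J}\qquad(\nu=1,\dots,\tau).
$$

Call them $\Phi_1,\dots,\Phi_k$. Consecutive tables have different owners, and

$$
k=\tau(J+1-L)\ge(m-J-1)\Big(1-\frac L{J+1}\Big)\ge(1-\varepsilon)m>LT.
$$

Put $v_0=1$ and $v_i=\Phi_i(v_{i-1})$. The correct answer is the gate $(\tau+1,v_k)$.

Pad the remaining protocol to $k-1$ rounds, and let the owner of $\Phi_i$ announce $v_i$ in round $i$. These rounds add at most $m^2s$ bits. By (3), $\Delta(v_1\mid Z^*)\le\eta$. In each application of Lemma 4, Lemma 5 bounds the added term as follows.

- If the next table is some $u_{\nu,L}$, condition on $Z^*$ and count only the added bits. The term is at most $2\eta+m\sqrt{s/w}$.
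- Otherwise the next table is initially uniform. Counting the whole record bounds the term by $\sqrt{3m^2ws/q}\le\eta$.

Summing over the rounds and adding the simulation errors gives

$$
\mathrm{acc}_\delta\le\frac1n+\frac{2mqs}R+\frac1w+6m^3w\sqrt{s/q}+m^2\sqrt{s/w}.
$$

Each of the five terms is at most $\varepsilon/6$. ∎

### B.4 Proof of Theorem 5

Let $q=2^a$ be the least power of two that is at least $144m^4s$. Since $\log n\le m+1$, we have $a=O(L\log(Hm/\delta))$. Put $b=q^3$ and $m'=\lfloor m/(3a)\rfloor$, and suppose that $LT\le m'-2$.

Generate the $b$-ary tree of B.2 with depth $m'$. Replace the star below each internal node by a perfect binary tree of depth $3a$. A node of original depth at least two occupies the slot given by the last three digits of its address. A node of original depth one occupies the slot given by the binary expansion of $(\alpha,\beta,\sigma)$.

Attach a fixed perfect binary tree of depth $m-3am'$ below every leaf. A uniform goal, naming and bottom-up order now give $\mathcal D(2,m)$.

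An edge whose child is an original node still depends on at most one table. All other edges are constant. Put each new internal edge in the block of the original nodes below it, and put the attached trees in $B_1$. The blocks are consecutive, and $N_i\le2b^{m'-i}$ as before.

Steps 2 and 3 of B.2 therefore apply. The answer now determines the leading bit of $v_{m'-1}$, so

$$
\mathrm{acc}_\delta\le\tfrac12+2m^2\sqrt{s/q}\le\tfrac23.
$$

Thus accuracy $3/4$ requires $LT\ge m'-1\ge m/(3a)-2$. Since $LT\ge1$, this gives $9aLT\ge m$. ∎

### B.5 Proof of Lemma 1

Condition on all earlier head evaluations. By the Gumbel-max identity, the $K_0$ selected positions are independent samples from the current attention distribution.

The values have norm at most one. The expected distance of their average from its mean is therefore at most $K_0^{-1/2}\le\delta/2$. Changing one sample changes this distance by at most $2/K_0$. By McDiarmid's inequality, the distance exceeds $\delta$ with probability at most $e^{-K_0\delta^2/8}\le1/(2n^4)$. A union bound over at most $2n^3$ head evaluations finishes the proof. ∎

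### B.6 Proof of Lemma 2

**Step 1: reducing to bits.** Draw two independent copies $x^0,x^1$ of the variables and a uniform bit vector $\xi$, and set $x_c=x_c^{\xi_c}$. Flipping $\xi_c$ resamples $x_c$. It therefore suffices to fix $x^0,x^1$ and bound

$$
I(U_i)=\sum_c\Pr[U_i(\xi)\ne U_i(\xi\oplus e_c)].
$$

**Step 2: simplifying one layer.** Let $\pi=1/(20(K+1)D)$. A random restriction $\rho$ independently leaves each bit free with probability $\pi$, and otherwise fixes it uniformly.

*Claim.* Suppose every $U_j^{\ell-1}$ with $j\le i$ has a decision tree of depth at most $D$. Then, except with probability $2^{-D}$, so does $U_i^\ell$ restricted by $\rho$.

Each leaf of a decision tree is a conjunction of at most $D$ literals. The view $U_i^\ell$ is determined by the first satisfied conjunction in each of $K+1$ lists. The first list contains the leaves for $U_i^{\ell-1}$, and its outcome determines the $K$ rankings. Each other list contains the leaves for all $U_j^{\ell-1}$ with $j\le i$, sorted by one of these rankings.

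Under $\rho$, process the lists in order. Take the first conjunction not yet falsified, and query all its remaining free bits. If it is satisfied, move to the next list. Otherwise repeat. This procedure is a decision tree for the restricted view.

Call $\rho$ *bad* if some run makes at least $D$ queries. For each bad $\rho$, fix such a run and consider its first $D$ queries. Extend $\rho$ to $\rho^*$ by setting each of these bits to agree with the conjunction that caused its query. For each query, note

- the number of its list;
- the location of the bit within its conjunction;
- the actual answer;
- whether it is the last query for that conjunction.

There are at most $(4(K+1)D)^D$ possible sequences of notes.

We can recover $\rho$ from $\rho^*$ and the notes by replaying the run. During the replay, reset every bit already identified to its actual answer. The next conjunction examined by the run is then the first one in the current list that this modified restriction does not falsify. Indeed, the earlier conjunctions remain falsified, and every remaining free bit of this conjunction is either set consistently with it or left unset.

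If the next note belongs to a later list, this conjunction is the outcome of the current list. Otherwise the notes identify its queried bits and their answers. Continuing in this way identifies all $D$ bits, and freeing them recovers $\rho$.

Since $\Pr[\rho]=(2\pi/(1-\pi))^D\Pr[\rho^*]$, it follows that

$$
\Pr[\rho\text{ is bad}]\le\Big(\frac{8\pi(K+1)D}{1-\pi}\Big)^D\le2^{-D}.
$$

This proves the claim.

**Step 3: iterating.** Layer-zero views have depth at most one. Apply $L-1$ successive restrictions. Except with probability $nL2^{-D}\le1/n$, the restricted $U_i$ has depth at most $D$.

A decision tree of depth $D$ has total influence at most $D$, and every function of at most $n$ bits has total influence at most $n$. The expected total influence after restriction is exactly $\pi^{L-1}I(U_i)$. Hence

$$
I(U_i)\le(D+1)\pi^{-(L-1)}\le s.\qquad\blacksquare
$$

### B.7 Proof of Lemma 3

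Fix $i\in B_j$. By causality, $U_i$ depends only on $\mathcal C_1,\dots,\mathcal C_j$. On these variables, $x^{[j]}$ is obtained from $x$ by resampling $A_1,\dots,A_{j-1}$.

Condition on the live sets and resample their variables one at a time. Every intermediate input has the original product distribution. Averaging over the live sets and applying Lemma 2 gives

$$
\Pr[U_i(x)\ne U_i(x^{[j]})]\le\mathbb E\sum_{j'<j}\sum_{c\in A_{j'}}\mathrm{Inf}_c(U_i)\le s\sum_{j'<j}\lambda_{j'}.
$$

Summing over $j$ and $i\in B_j$ proves the lemma. ∎

### B.8 Proof of Lemma 4

The inputs are independent given $Z$. The law of $X_j$ given $Z'$ is therefore its law given $(Z,M_j)$. So the distance of $\mathrm{Law}(Y_v\mid Z')$ from uniform is a function $e(v,Z,M_j)\in[0,1]$.

Since $Z'$ determines $V$, we have $\Delta(Y_V\mid Z')=\mathbb E\,e(V,Z,M_j)$. Given $Z$, the variables $V$ and $M_j$ are independent. Replacing $V$ by an independent uniform element of $\Omega$ thus changes this expectation by at most $\Delta(V\mid Z)$. ∎

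### B.9 Proof of Lemma 5

First suppose that $\eta=0$, and write $\mathsf H$ for entropy in bits. Then $\mathsf H(f\mid Z,W)\ge a\log|\Omega|-\Gamma$. For a uniform $w$-element subset $S$ of $[a]$, Shearer's inequality gives

$$
\mathbb E_S\,\mathsf H(f|_S\mid Z,W)\ge\frac wa\,\mathsf H(f\mid Z,W)\ge w\log|\Omega|-\frac{w\Gamma}a.
$$

By Pinsker's and Jensen's inequalities, the average distance from uniformity over tuples with distinct entries is at most $\sqrt{w\Gamma/a}$. The other tuples form a fraction at most $w(w-1)/a$.

For general $\eta$, make $f$ uniform and independent of $Z$, and keep the conditional law of $W$ given $(f,Z)$, choosing it arbitrarily where it was undefined. This changes the joint law by at most $\eta$ in total variation. The quantity $\Delta(f(u)\mid Z,W)$ is the distance between $\mathrm{Law}(f(u),Z,W)$ and $\mathrm{Unif}\otimes\mathrm{Law}(Z,W)$, so it changes by at most $2\eta$. ∎

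## C Robustness Analysis

### C.1 Proof of Theorem 6

Normalize the values as $\psi(h)=Vh/\Lambda^2$. Compare the exact execution with a $\delta$-execution on the same tokens. Let $d_\ell$ be the largest distance between corresponding states in layer $\ell$, so that $d_0=0$.

The scores in layer $\ell$ differ by at most $2\Lambda^2d_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the normalized head outputs differ by at most $5\Lambda^2d_{\ell-1}+\delta$. With $A=6H\Lambda^5$, we obtain

$$
d_\ell\le\Lambda\big(d_{\ell-1}+H\Lambda^2(5\Lambda^2d_{\ell-1}+\delta)\big)\le A(d_{\ell-1}+\delta).
$$

Thus $d_L\le2A^L\delta$, and every output logit changes by at most $\gamma=2\Lambda A^L\delta$.

Implement token sampling by adding Gumbel variables from the seed to the logits $\zeta_z$. Conditional on the past, the winner in the exact execution leads by more than $2\gamma$ with probability

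$$
\sum_z\frac{e^{\zeta_z-2\gamma}}{e^{\zeta_z-2\gamma}+\sum_{z'\ne z}e^{\zeta_{z'}}}\ge e^{-2\gamma}\ge1-2\gamma.
$$

If this happens at all $T$ steps, then by induction every $\delta$-execution generates the same tokens as the exact one. The ordinary accuracy is therefore at most $\mathrm{acc}_\delta+2T\gamma$, which is the stated inequality.

For the three consequences, we may assume $T\le m$. Take $\delta=\varepsilon/(4m\Lambda A^L)$. The additional error is then at most $\varepsilon$, and

$$
s\le(H\Lambda m\log n/\varepsilon)^{O(L^2)}.
$$

Theorems 3 and 4 give the first two claims. For the third, take $\varepsilon=1/20$ and apply Theorem 5, using $\log(Hm/\delta)=O(L\log(H\Lambda m))$. ∎
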